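# Auditing Max and Min Queries under Arbitrary Independent Densities

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Nabar, Marthi, Kenthapadi, Mishra and Motwani (VLDB 2006) gave a simulatable auditor that guards against partial disclosure by bags of max and min queries. It requires uniformly distributed data, and it refuses any query that might overlap earlier ones in a way that its Markov chain cannot handle. We remove both restrictions.

For independent values with arbitrary known densities, we give a simulatable auditor that stays private for an unbounded number of rounds. Its expected time per query, in real arithmetic, is nearly linear in the size of the database and polynomial in the other parameters. Let δ be the permitted breach probability. If a user's queries would violate a slightly stricter privacy requirement with probability at most ρ, then all of them are answered, except with probability O(ρ/δ) plus an error of our choosing. In general no simulatable auditor can improve the order ρ/δ.

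A second auditor handles finite mixtures of product priors with log-Lipschitz densities on a bounded range, cut into at least three protected intervals. Its running time is polynomial in log(1/δ). Finally, we show that the standard online test for full disclosure becomes NP-hard once duplicates are allowed.

## 1. INTRODUCTION

A statistical database publishes aggregates of a sensitive attribute while trying to keep each individual value hidden. A hospital might, for instance, allow the query

```
SELECT max(BloodPressure)
FROM   Patients
WHERE  Ward = 7
```

together with the corresponding min queries. Answers that are harmless separately can expose a patient when combined. An *online auditor* therefore decides, as each query arrives, whether to answer it exactly or deny it. Under *partial disclosure* [9], it must prevent a large change in the probability that any value lies in a given interval.

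Nabar et al. [12, Theorem 2] constructed such an auditor for bags of max and min queries. Their result has two limitations.

First, the data must be uniform on a cube, whereas real priors are non-uniform and vary with public attributes such as age. Other distributions are left to future work in [12].

Second, the auditor samples its posterior with a Markov chain on graph colorings. It denies a query whenever some possible answer would leave a node with fewer colors than its degree plus two. This happens even when the chance of a breach is tiny. In a large square table, for example, the minimum of a column is refused once the maximum of one row has been released.

We strengthen this theorem as follows. Here $n$ is the number of records, $T$ the number of rounds and $\delta$ the permitted breach probability.

- In Section 3.1 we sample the posterior *exactly*, for independent values with arbitrary densities and any adaptively chosen queries. Outside an event of probability $\beta$, the expected time is $O(n\log(2n/\beta))$. No condition on overlaps is needed.
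- In Section 3.2 we prove our main result, Theorem 2. It gives a private simulatable auditor for all these priors, even for $T=\infty$. Up to a small error, its probability of denying a query is bounded by a multiple of that query's actual risk, measured at a slightly stricter privacy level.
- In Section 3.3 we treat correlated data drawn from a finite mixture of log-Lipschitz product priors, with at least three protected intervals. The running time is polynomial in $\log(T/\delta)$. The auditors of [12] need time at least proportional to $T/\delta$, even for max queries alone.
- In Section 4 we address the question in [12] about *full* disclosure with duplicates, and show that the standard auditing test is NP-hard.
- In Section 5 we bound the denials suffered by a harmless user, and show that the bound has the best possible order.

Section 2 gives the background, and Section 6 lists open questions.

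## 2. BACKGROUND

### 2.1 Related Work

Chin [2] studied the auditing of max and min queries and introduced the linear-size synopsis that we use. Offline auditing of Boolean and other finite attributes is studied in [10, 8], where it is shown to be hard in general. Kenthapadi, Mishra and Nissim [9] defined simulatability and partial disclosure, and proposed testing a query on datasets drawn from the posterior. We follow that plan, as does [12]. Canfora and Cavallo [1] approach online max and min auditing through Bayesian networks. We know of no later auditor that lifts the two restrictions of [12] with a proved running time.

Describing the posterior by the records that attain the answers is not new. It appears in [12] for uniform data. Wang and Stoev [14] use it to sample exactly, for arbitrary independent densities, given a fixed collection of maxima. With maxima alone, the attaining records can be chosen independently. Adding minima destroys this independence.

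Our sampler is an instance of the partial rejection sampling of Guo, Jerrum and Liu [6], which builds on [15, 11]. A closely related rule, in which each vertex of a graph picks an incident edge, is used for bicircular matroids in [5]. With our weights the running time of the rule is not bounded by any function of $n$ in the worst case. What we add is a proof that no attacker is likely to produce a slow instance.

Section 3.3 uses the permanent algorithm of Jerrum, Sinclair and Vigoda [7]. Our way of charging risk to denials is in the spirit of the sparse vector technique [3].

### 2.2 Preliminaries

**Data.** Except in Sections 3.3 and 4, the values of $X=(x_1,\dots,x_n)$ are independent. Each $x_i$ has a public density $f_i$ and distribution function $F_i$, so duplicates occur with probability zero. Real arithmetic, uniform random numbers and evaluations of $f_i,F_i,F_i^{-1}$ have unit cost.

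**Histories.** A *history* $h$ is a finite list of max and min queries with their answers. We write $h+(q,a)$ for its extension by a query $q$ with answer $a$. A *questioner* is a measurable procedure that poses finitely many queries, choosing each from its own coins and the earlier answers. It may be computationally unbounded.

**Partial Disclosure.** The range of each $x_i$ is cut into $\gamma$ intervals, each of prior probability at least $p>0$. In [12], $p=1/\gamma$. For $0<\lambda<1$, a history $h$ is *$\lambda$-safe* if

$$1-\lambda\ \le\ \frac{\Pr[x_i\in I\mid h]}{\Pr[x_i\in I]}\ \le\ \frac1{1-\lambda}$$

for every $i$ and each of its intervals $I$. An auditor is *$(\lambda,\delta,\gamma,T)$-private* if no attacker reaches a $\lambda$-unsafe history within $T$ rounds with probability above $\delta$. The *risk* of a query is

$$\mathrm{risk}_\lambda(q\mid h)=\Pr[\,h+(q,q(X))\text{ is not }\lambda\text{-safe}\mid h\,].$$

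**Simulatable Auditing.** An auditor is *simulatable* if its decisions depend only on the queries, its earlier replies and its own coins. An attacker and a simulatable auditor, run for finitely many rounds, together form a questioner.

**Slack.** Posterior probabilities will be estimated, so we fix $0<\varepsilon<\lambda$. Privacy is always proved at level $\lambda$, and guarantees of being answered are stated at the stricter level $\lambda-\varepsilon$. Put

$$D=\Big[\,1-\lambda+\tfrac\varepsilon2,\ \ \tfrac1{1-\lambda}-\tfrac\varepsilon2\,\Big].$$

Since $\frac1{1-\lambda}-\frac1{1-\lambda+\varepsilon}\ge\varepsilon$, we have the following.

> **(S)** Suppose every posterior-to-prior ratio is estimated to within $\varepsilon/2$. If the history is not $\lambda$-safe, some estimate lies outside $D$. If it is $(\lambda-\varepsilon)$-safe, all estimates lie in $D$.

**Partial Rejection Sampling.** We use the following result [6, Theorems 8 and 13].

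> **(R)** Consider independent variables and bad events $B_i$, where any two bad events that share a variable are mutually exclusive. Let $P_0>0$ be the probability that no bad event occurs, and $P_i$ the probability that $B_i$ alone occurs. Draw the variables, and repeatedly redraw those in the currently occurring bad events until none occurs. The output has the product distribution conditioned on no bad event. The expected number of events resampled is $\sum_i P_i/P_0$.

## 3. AUDITING TO PREVENT PARTIAL DISCLOSURE

### 3.1 Sampling the Posterior

**Synopsis.** Fix a history $h$. Let $u_i$ be the least answer to a max query containing item $i$, or $+\infty$ if there is none. Let $\ell_i$ be the greatest answer to a min query containing $i$, or $-\infty$. Let $m_i$ be the prior probability that $\ell_i<x_i<u_i$. For each $a$ in the set $A$ of distinct answers, put

$$S_a=\{\,i:\ i\text{ is in every query with answer }a,\text{ and }\ell_i\le a\le u_i\,\}.$$

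If $i\in S_a$ then $a\in\{\ell_i,u_i\}$, so each item lies in at most two of these sets.

When a query on a set $Q$ receives the answer $a$, the synopsis is updated in $O(n)$ time. We update the bounds, replace $S_a$ by $S_a\cap Q$ (or by $Q$ if $a$ is new), and delete from each $S_b$ the items whose bounds exclude $b$.

**Posterior distribution of the $x_i$s.** An *assignment* $c$ picks an item $c(a)\in S_a$ for each $a\in A$. It has a *collision* at $i$ if it picks $i$ twice, and it is *proper* if it has no collision. The proper assignments play the role of the colorings in [12]. Define

$$W(c)=\prod_{a\in A}f_{c(a)}(a)\prod_{i\notin c(A)}m_i,\qquad Z(h)=\sum_{c\text{ proper}}W(c).$$

The *shape* of a history is its list of queries together with the relative order, including ties, of the answers. A history is specified by its shape and its vector of distinct answers. We write $\int dh$ for summation over shapes and Lebesgue integration over this vector. Indexing the answers by rank, the sets $S_a$ and the assignments depend only on the shape.

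**Lemma 1.** *Fix the coins of a questioner. Let $\mathcal H$ be the set of final histories it can produce when given arbitrary answers. Its history $H$ on the random data has density $\mathbf 1_{\mathcal H}(h)Z(h)$. Given $H=h$, the data are distributed as follows.*

1. *Choose a proper $c$ with probability $W(c)/Z(h)$.*
2. *Set $x_{c(a)}=a$ for all $a\in A$.*
3. *Draw each other $x_i$ independently from its prior conditioned on $(\ell_i,u_i)$.*

**Proof.** We have $H=h$ exactly when $h\in\mathcal H$ and $X$ gives the answers listed in $h$.

Suppose a duplicate-free $X$ gives these answers. Each $a\in A$ is the value of a unique item $c(a)$, which lies in $S_a$. Every other item lies strictly between its bounds, since finite bounds are answers.

Conversely, suppose $X$ has this form for a proper $c$. All items respect their bounds, and every query with answer $a$ contains $c(a)$. So $X$ gives the listed answers.

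For a fixed shape and a fixed $c$, the map from $X$ to the answers and the unassigned values merely permutes coordinates. Hence the history, the assignment and the unassigned values have joint density

$$\mathbf 1_{\mathcal H}(h)\prod_{a\in A}f_{c(a)}(a)\prod_{i\notin c(A)}f_i(x_i)\mathbf 1[\ell_i<x_i<u_i].$$

Integrating out the unassigned values gives $\mathbf 1_{\mathcal H}(h)W(c)$, and both claims follow. ∎

Thus the posterior depends only on $h$, and not on the strategy or its coins. Also $Z(H)>0$ almost surely.

**Regular histories.** Suppose $Z(h)>0$. Call item $i$ *pinned* if $\ell_i=u_i$, and let $a$ be this common value. Then $a$ answers both a max and a min query, so every member of $S_a$ is pinned at $a$. Items pinned at $a$ have zero mass and lie in no other $S_b$, so a proper assignment of positive weight must give each of them the answer $a$. It follows that $S_a=\{i\}$.

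Call $h$ *$\eta$-regular* if $m_i\ge\eta$ for every item that is not pinned.

**Lemma 2.** *There is an event $G_\eta$, depending only on $X$ and of probability at least $1-2n^2\eta$, on which every history of true answers is $\eta$-regular.*

**Proof.** Let $G_\eta$ say that each $F_i(x_i)$ is at distance at least $\eta$ from $0$, from $1$, and from $F_i(x_j)$ for all $j\ne i$. The variable $F_i(x_i)$ is uniform and independent of the other values, so a union bound gives the stated probability.

If $i$ is not pinned, one endpoint of $[\ell_i,u_i]$ differs from $x_i$. That endpoint is infinite or equals some other $x_j$. Hence $m_i\ge\eta$ on $G_\eta$. ∎

**The sampler.** For a regular history, let $\nu_a$ be the distribution on $S_a$ proportional to $f_i(a)/m_i$. If $S_a$ consists of a pinned item, $\nu_a$ is the point mass on it.

> **Algorithm 1: Posterior sampler**
> 1. Draw $c(a)\sim\nu_a$ independently for all $a\in A$.
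> 2. While there are collisions, redraw $c(a)$ for every answer $a$ involved in one.
> 3. Complete the dataset by steps 2 and 3 of Lemma 1.

The probability that step 1 produces an assignment $c$ is

$$\prod_{a\in A}\nu_a(c(a))=\kappa(h)\,\frac{W(c)}{\prod_{i:\ c\text{ has a collision at }i}m_i},\tag{1}$$

where $\kappa(h)>0$ does not depend on $c$.

A collision at $i$ depends on the two variables $c(\ell_i)$ and $c(u_i)$. Two collisions that share a variable are mutually exclusive, because an answer picks only one item. So (R) applies. By (1) and Lemma 1, the output is an exact posterior sample.

It remains to bound $P_i/P_0$, where $P_i$ is the probability in step 1 that the only collision is at $i$. Such an assignment asks $x_i$ to take two values at once. This is impossible in the real database, but it is an ordinary explanation of the answers in a database that stores two copies of record $i$. Comparing the two databases gives the key estimate.

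**Lemma 3.** *For every questioner, every item $i$ and every $\eta\in(0,1)$,*

$$\mathbb E\Big[\mathbf 1[H\text{ is }\eta\text{-regular}]\ \frac{P_i}{P_0}\Big]\le\ln\frac1\eta .$$

**Proof.** Fix the questioner's coins. Let $C_i$ be the set of assignments whose only collision is at $i$, and put $Z_i(h)=\sum_{c\in C_i}W(c)$. If $C_i$ is empty then $P_i=0$. Otherwise $i$ is not pinned, and (1) gives $P_i/P_0=Z_i(h)/(m_iZ(h))$.

By Lemma 1, the factor $Z(h)$ cancels against the density of $H$. The expectation is therefore at most

$$\int_{\mathcal H}\mathbf 1[m_i\ge\eta]\ \frac{Z_i(h)}{m_i}\,dh.\tag{2}$$

Define a *split dataset* by replacing $x_i$ with two independent values $x_i^+,x_i^-$, each of density $f_i$. Max queries read $x_i^+$, and min queries read $x_i^-$. For $h\in\mathcal H$ and $c\in C_i$, say that a split dataset *realizes* $(h,c)$ if

- $x_i^+=u_i$ and $x_i^-=\ell_i$;
- $x_{c(a)}=a$ for every other answer $a$;
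- $\ell_j<x_j<u_j$ for all $j\notin c(A)$.

We claim that such a dataset gives all the answers in $h$. No max query exceeds its answer, and no min query falls below its answer. A query with answer $a\notin\{\ell_i,u_i\}$ attains it at $c(a)$. A query with answer $u_i$ contains $i$, because $i\in S_{u_i}$. It must be a max query, since otherwise $\ell_i\ge u_i$, so it attains its answer at $x_i^+$. The answer $\ell_i$ is symmetric. This proves the claim.

Two distinct members of $\mathcal H$ first differ in the answer to a common query. So a split dataset realizes pairs with at most one $h$. If its $n+1$ values are distinct, it determines $c$ as well. Thus almost every split dataset realizes at most one pair.

Let $d=F_i(x_i^+)-F_i(x_i^-)$, and let $\phi=1/d$ if $d\ge\eta$ and $\phi=0$ otherwise. When $(h,c)$ is realized, $d=m_i$.

Fix a shape and $c\in C_i$, and integrate $\phi$ over the split datasets that realize $(h,c)$ for some $h\in\mathcal H$ of this shape. As in Lemma 1, the answers are distinct coordinates of the dataset. Integrating out the other coordinates leaves the integral of $\mathbf 1[m_i\ge\eta]\,W(c)/m_i$ over these $h$.

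Summing over shapes and assignments gives exactly (2). The sets of split datasets involved are disjoint up to null sets, so (2) is at most $\mathbb E\phi$. Finally, $d$ is the difference of two independent uniform variables on $[0,1]$, so

$$\mathbb E\phi=\int_\eta^1\frac{1-s}{s}\,ds\le\ln\frac1\eta.\qquad∎$$

**Theorem 1.** *Let the values be independent with densities, and let $\eta\in(0,1)$. The history $H$ of any questioner is $\eta$-regular with probability at least $1-2n^2\eta$. Given the synopsis of a regular history, Algorithm 1 samples the posterior exactly. Its running time $\tau$ satisfies*

$$\mathbb E\big[\tau\cdot\mathbf 1[H\text{ is }\eta\text{-regular}]\big]=O\big(n\log(2/\eta)\big),$$

*where the expectation is over the data and all coins.*

**Proof.** Only the time bound remains. Since $\sum_a|S_a|\le2n$, alias tables [13] for all the $\nu_a$ can be built in $O(n)$ time. After that, each draw and the check for a resulting collision take constant time. By (R) and Lemma 3, the expected number of collisions resampled on regular histories is at most $n\ln(1/\eta)$. ∎

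### 3.2 Max-and-Min Auditing

**Parameters.** Fix $\delta,\beta\in(0,1)$ and $T\in\{1,2,\dots\}\cup\{\infty\}$. Put

$$K_j=\Big\lceil\frac4\delta\min\{T,\ j(j+1)\}\Big\rceil .$$

In round $t$ we use

$$\beta_t=\frac{\beta}{t(t+1)},\qquad \xi_t=\frac{\beta_t}{2K_t},\qquad \eta_t=\frac{\beta_t}{8n^2K_t},\qquad M_t=\Big\lceil\frac{2}{\varepsilon^2p^2}\ln\frac{2n\gamma}{\xi_t}\Big\rceil .$$

**Testing a history.** The test rejects a history that is not $\eta_t$-regular. Otherwise it estimates all $n\gamma$ ratios from $M_t$ independent runs of Algorithm 1, and accepts if and only if every estimate lies in $D$.

By Hoeffding's inequality, with probability at least $1-\xi_t$ all posterior probabilities are estimated to within $\varepsilon p/2$. All ratios are then estimated to within $\varepsilon/2$. By (S):

- a $\lambda$-unsafe history is rejected with probability at least $1-\xi_t\ge1/2$;
- an $\eta_t$-regular, $(\lambda-\varepsilon)$-safe history is rejected with probability at most $\xi_t$.

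**Simulatable auditor.** The auditor tries the query on several posterior samples and denies it if any trial fails. The number of trials grows only after a denial.

> **Algorithm 2: Auditor for max and min queries, round $t$**
>
> Input: the history $h$ and a new query $q_t$.
> 1. Let $J$ be one plus the number of earlier denials.
> 2. If $h$ is not $\eta_t$-regular, deny.
> 3. Run $K_J$ independent trials. In each, draw $X'$ by Algorithm 1 and test $h+(q_t,q_t(X'))$.
> 4. If any test rejects, deny. Otherwise return $q_t(X)$.

Let $\mathcal F_t$ consist of the attacker's coins, the auditor's coins and replies before round $t$, and the query $q_t$.

**Theorem 2.** *Let the values be independent with arbitrary densities, and let every protected interval have prior probability at least $p$. Algorithm 2 is simulatable, and against every attacker it has the following properties.*

**(a)** *It is $(\lambda,\delta,\gamma,T)$-private. This includes the case $T=\infty$.*

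**(b)** *There are nonnegative $\mathcal F_t$-measurable errors $e_t$, with $\sum_t\mathbb E e_t\le\beta$, such that*

$$\Pr[q_t\text{ is denied}\mid\mathcal F_t]\ \le\ K_J\cdot\mathrm{risk}_{\lambda-\varepsilon}(q_t\mid h)+e_t .$$

**(c)** *For every $j$, the time $\tau_t$ spent in round $t$ satisfies*

$$\mathbb E\big[\tau_t\,\mathbf 1[J\le j]\big]=O\!\left(\frac{\min\{T,j^2\}}{\delta\,\varepsilon^2p^2}\ n\log^2\frac{2n\gamma t}{\delta\beta}\right).$$

*The expectation is over the data and all coins. Taking $j=t$ bounds $\mathbb E\tau_t$.*

**Proof.** The data are read only after the decision has been made, so the auditor is simulatable. By Lemma 1, the law of $X$ given $\mathcal F_t$ is the posterior of $h$.

(a) Condition on $\mathcal F_t$, and suppose step 3 is reached. Write $K=K_J$ and $r=\mathrm{risk}_\lambda(q_t\mid h)$. Each trial rejects with some probability $s\ge r/2$. The trials are independent of each other and of $X$. So the probability that $q_t$ is answered and leaves an unsafe history is

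$$r(1-s)^K\le 2s(1-s)^{K}\le\frac2K\big(1-(1-s)^K\big)=\frac2{K_J}\Pr[q_t\text{ is denied}\mid\mathcal F_t].$$

The second inequality holds because the probability of at least one rejection is at least that of exactly one. The final bound is trivially valid if step 2 denies.

The empty history is safe, and a denial does not change the history. So the first unsafe history must arise from an answered query. Each value of $J$ accounts for at most one denial. Taking expectations and summing over rounds, the attacker wins with probability at most

$$\sum_{j\le T}\frac2{K_j}\le\frac\delta2\sum_{j\le T}\Big(\frac1T+\frac1{j(j+1)}\Big)\le\delta,$$

where the terms $1/T$ are absent if $T=\infty$.

(b) Let $g_t$ be the probability, given $\mathcal F_t$, that $G_{\eta_t}$ fails. If step 2 denies, then $g_t=1$ by Lemma 2.

Otherwise, each trial history has the same conditional law as $h+(q_t,q_t(X))$. It is irregular with probability at most $g_t$. It is therefore rejected with probability at most

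$$\mathrm{risk}_{\lambda-\varepsilon}(q_t\mid h)+g_t+\xi_t.$$

Since $K_J\le K_t$, a union bound proves the inequality with $e_t=K_t(\xi_t+2g_t)$. By Lemma 2,

$$\mathbb Ee_t\le K_t(\xi_t+4n^2\eta_t)=\beta_t,$$

and $\sum_t\beta_t\le\beta$.

(c) The history $h$ is that of the questioner who simulates the first $t-1$ rounds. Consider also the questioner who simulates these rounds and then obtains the answer to $q_t$. Whenever trials are run, a trial history has the same conditional law as the history of this second questioner.

Algorithm 1 is called only on $\eta_t$-regular histories. Hence Theorem 1 applies to both the outer and the inner calls. Including the time to locate the sampled values in their intervals, one trial has expected cost

$$O\big(M_t\,n\log(2\gamma/\eta_t)\big).$$

The final scan of the $n\gamma$ estimates is covered by this bound, since $\gamma\le1/p\le M_t$. The trials are identically distributed given $\mathcal F_t$, and there are at most $K_j$ of them when $J\le j$. Substituting the parameters, with $K_t=O(t^2/\delta)$ inside the logarithms, gives the claim. ∎

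For uniform data and $p=1/\gamma$, part (a) recovers Theorem 2 of [12]. Part (b) replaces that auditor's overlap rule by a guarantee that depends on the risk of the query.

### 3.3 Correlated Data and Very Small Breach Probabilities

Algorithm 2 discovers a dangerous answer by sampling it, which costs a factor of $1/\delta$. When the densities are smooth, we can instead list the possible answers in classes and estimate the probability of each class, however small it is.

In this subsection the prior is a mixture $\sum_{\theta=1}^k\pi_\theta\prod_if_{\theta,i}$. Each $f_{\theta,i}$ is a positive density on $[0,1]$ whose logarithm is $L$-Lipschitz. The hidden component $\theta$ can make the records strongly correlated. The range is cut into $\gamma\ge3$ intervals of equal length, each of prior probability at least $p$ for every item. Uniform data form the case $k=1$, $L=0$.

**Posterior probabilities as permanents.** Apply Lemma 1 to each component. The history has density $Z(h)=\sum_\theta\pi_\theta Z_\theta(h)$ on $\mathcal H$, and the posterior weight of $(\theta,c)$ is proportional to $\pi_\theta W_\theta(c)$. This has two consequences.

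- For a box $B=\prod_i B_i$, we have $\Pr[X\in B\mid h]=Z^B(h)/Z(h)$. Here $Z^B$ is computed with each $f_{\theta,i}$ replaced by $f_{\theta,i}\mathbf 1_{B_i}$.
- If $a$ is an earlier answer, $Z(h+(q,a))/Z(h)$ is the conditional probability that $q$ has answer $a$. If $a$ is new, it is the conditional density. Indeed, a new answer adds one Lebesgue coordinate to the history, and an old one adds none.

Form an $n\times n$ matrix with one row $(f_{\theta,i}(a)\mathbf 1[i\in S_a])_i$ for each answer $a$, and $n-|A|$ copies of the row $(m_{\theta,i})_i$. Its permanent is $(n-|A|)!\,Z_\theta(h)$. The same holds for $Z_\theta^B$.

By [7], the permanent of a nonnegative matrix can be estimated within a factor $1\pm\zeta$, with probability $1-\xi$, in time polynomial in the input size, $1/\zeta$ and $\log(1/\xi)$.

Real entries are handled as follows. A matching computation detects a zero permanent. Otherwise, scale rows and columns by a dual solution of the maximum-product assignment problem, so that all entries are at most 1 and some permutation has weight 1. Rounding to $O(n\log n+\log(1/\zeta))$ bits then changes the permanent by a factor $1\pm\zeta$.

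**Classes of answers.** Let $q$ be a max query on a set $Q$; min queries are symmetric. Put

$$s^*=\frac1\gamma+\max_{i\in Q}\max\{\ell_i,0\},\qquad \Delta=\frac{\varepsilon p}{12n(L+\gamma)}.$$

The answers below $s^*$ form the *low class*. Each of them confines some item to a range shorter than $1/\gamma$, and is therefore unsafe at every level, because $\gamma\ge3$. The event that the answer is low is a box.

Each earlier answer that is at least $s^*$ forms a class by itself. The remaining classes are the open *cells* obtained by cutting $[s^*,1]$ at the earlier answers, the interval endpoints and the multiples of $\Delta$. There are $O(n+\gamma+1/\Delta)$ classes, and the answer lies in one of them almost surely.

**Lemma 4.** *On a cell, $Z(h+(q,a))$ either vanishes identically or varies by a factor of at most $e^{1/12}$. In the latter case, each posterior-to-prior ratio of $h+(q,a)$ varies by at most $\varepsilon/4$.*

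**Proof.** The shape, and hence the set of proper assignments, is constant on a cell. Each $W_\theta(c)$ has $n$ factors. A factor that depends on $a$ is either a density $f(a)$ or a mass $m(a)=\int_{a-d}^af$, whose lower limit $a-d$ is fixed and has $d\ge1/\gamma$. For such a mass,

$$m(a)\ge f(a)\int_0^de^{-Ls}\,ds\ge\frac{f(a)\,d}{1+Ld},$$

so $f(a)/m(a)\le L+\gamma$. Thus every nonzero $W_\theta(c)$ has an $n(L+\gamma)$-Lipschitz logarithm. This proves the first claim.

The logarithms of the nonzero normalized weights of $(\theta,c)$ are then $2n(L+\gamma)$-Lipschitz. Given $(\theta,c)$, the probability that $x_i\in I$ is either constant on the cell or has derivative at most $f(a)/m(a)\le L+\gamma$ in absolute value. So the posterior probability is $3n(L+\gamma)$-Lipschitz. It varies by at most $\varepsilon p/4$ on the cell, which proves the second claim. ∎

> **Algorithm 3: Auditor for mixtures**
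> 1. Discard the classes of probability zero.
> 2. In each class other than the low class, choose an answer $a$ and estimate the ratios of $h+(q,a)$ to within $\varepsilon/4$.
> 3. Flag the low class and every class with an estimate outside $D$.
> 4. Estimate the total probability of the flagged classes to within a factor of 2. Answer if and only if this estimate $\hat r$ is at most $\delta/(4T)$.

**Theorem 3.** *For the mixtures above, with $\gamma\ge3$ and finite $T$, Algorithm 3 is a $(\lambda,\delta,\gamma,T)$-private simulatable auditor. With probability at least $1-\beta$, it answers every query with $\mathrm{risk}_{\lambda-\varepsilon}\le\delta/(8T)$. Its worst-case time per query is polynomial in*

$$n,\quad k,\quad L,\quad 1/p,\quad 1/\varepsilon\quad\text{and}\quad\log\big(T/(\delta\beta)\big).$$

**Proof.** The decisions use only the history, the query and the coins. A round needs polynomially many permanents. Estimate them with relative error $\varepsilon p/16$ and total failure probability at most $\min\{\delta/2,\beta\}/T$.

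This gives the accuracy required in step 2. For step 4, estimate the probability of a cell by its length times the density at the chosen answer. By Lemma 4 this is within a factor of 2. The probabilities of the other classes are estimated directly.

Suppose all estimates succeed. By Lemma 4, the estimates for a class are within $\varepsilon/2$ of the ratios at *every* answer in that class. By (S), every $\lambda$-unsafe answer is flagged, and every flagged answer is $(\lambda-\varepsilon)$-unsafe. Hence

$$\tfrac12\,\mathrm{risk}_\lambda(q\mid h)\ \le\ \hat r\ \le\ 2\,\mathrm{risk}_{\lambda-\varepsilon}(q\mid h).$$

The upper bound gives the guarantee of being answered. By the lower bound, an answered query has risk at most $\delta/(2T)$. Adding the failure probability and summing over the $T$ rounds proves privacy. ∎

## 4. AUDITING TO PREVENT FULL DISCLOSURE

Under full disclosure there is no prior. An item is *determined* if it has the same value in all real datasets consistent with the history. The standard simulatable test [9, 12] denies a query exactly when some consistent answer would determine an item.

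In [12] this test is implemented in polynomial time for duplicate-free data, and the case with duplicates is left open. Max and min queries with repeated answers naturally encode clauses. To obtain hardness for the *online* problem, we must also ensure that the test allows every query leading up to the hard decision.

**Theorem 4.** *For max and min queries on real data with duplicates allowed, it is NP-hard to decide whether the standard test denies a query. This holds even if the history is truthful and each of its queries passed the test when it was posed.*

**Proof.** Satisfiability is NP-complete for CNF formulas in which each clause is entirely positive or entirely negative [4]. Take such a formula, with at least one clause of each kind, and regard clauses as sets of variables.

Create an item for each variable, and two private items, called *switches*, for each negative clause. The *positive sets* are the positive clauses and the singletons of the switches. Create two private items, called *spares*, for each positive set. Finally create a set $R$ of two more items. The history has three stages.

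1. For each negative clause, the minimum of the clause and its switches is 0.
2. The maximum of $R$ is 1.
3. For each positive set $P$, the maximum of $R$, $P$ and the spares of $P$ is 2.

These answers are true when the variables and switches are 0, the items of $R$ are 1 and the spares are 2.

*Each query passes the test.* In stage 1, any answers can be realized as follows. Give either switch of each query its answer, give the other switch any larger value, and give the variables any sufficiently large values. So nothing is determined. The query in stage 2 involves two fresh items, and it too determines nothing.

In stage 3, every consistent answer is at least 1. All the following choices then give a consistent dataset:

- the variables take any values in $(0,1)$;
- either switch of each pair is 0, and the other is anywhere in $(0,1)$;
- either item of $R$ is 1, and the other takes any smaller value;
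- for each stage 3 query posed so far, either spare equals the answer, and the other takes any smaller value.

Items not yet queried are unconstrained. Again nothing is determined.

*The hard query.* Now ask for the maximum of $R$ and all the spares. A consistent answer lies in $[1,2]$. The answer 2 determines nothing, since the datasets just described remain consistent.

An answer below 2 forces every positive set to contain an item equal to 2. In particular, it determines every switch. So the query is denied exactly when an answer below 2 is consistent.

If such an answer is consistent, all switches equal 2, and so each negative clause contains a variable equal to 0. Declaring a variable true when it equals 2 satisfies the formula.

Conversely, take a satisfying assignment. Give the true variables and the switches the value 2, the false variables and the spares the value 0, and the items of $R$ the value 1. This dataset agrees with the history and answers the last query with 1. ∎

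The theorem concerns the exact test. It does not exclude efficient auditors that deny more often.

## 5. UTILITY

We return to independent densities and Algorithm 2. Call a possibly adaptive and randomized user, posing at most $T$ queries, *$\rho$-harmless* if the following holds when all the queries are answered: with probability at least $1-\rho$, every prefix of the history is $(\lambda-\varepsilon)$-safe. As in [12], several users of one database are treated as a single user.

**Theorem 5.** *Under the assumptions of Theorem 2, Algorithm 2 answers all the queries of a $\rho$-harmless user with probability at least $1-10\rho/\delta-\beta$, however many queries there are.*

**Proof.** Run the audited and unaudited interactions with the same data and user coins. They agree until the first denial.

Let $E_t$ be the event that the first $t-1$ queries were answered, every history so far was $(\lambda-\varepsilon)$-safe, and a $t$-th query is posed. Then

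$$\mathbb E\big[\mathbf 1_{E_t}\,\mathrm{risk}_{\lambda-\varepsilon}(q_t\mid h)\big]$$

is the probability that $E_t$ holds and the true answer to $q_t$ gives a $(\lambda-\varepsilon)$-unsafe history. These events are disjoint for different $t$, and each makes the unaudited run unsafe. So their probabilities sum to at most $\rho$.

On $E_t$ we have $J=1$. By Theorem 2(b), a denial in a round where $E_t$ holds has total probability at most $K_1\rho+\beta$. Any other first denial follows an unsafe prefix of the unaudited run, which has probability at most $\rho$. Finally, $K_1+1\le8/\delta+2\le10/\delta$. ∎

**Example.** Take an $s\times s$ table of uniform values in $[0,1]$. Ask for the maximum of one row and then the minimum of one column. Equal answers are consistent and would create a node with a single color, so the auditor of [12] never answers both queries.

Except with probability $2e^{-\sqrt s}$, however, the answers lie within $s^{-1/2}$ of 1 and of 0. Lemma 1 then gives each item probability $O(1/s)$ of attaining an answer, and all ratios tend to 1. For fixed $\lambda,\varepsilon,\gamma$ and large $s$, Algorithm 2 therefore answers both queries with probability at least $1-20e^{-\sqrt s}/\delta-\beta$.

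The factor $1/\delta$ in Theorem 5 cannot be avoided in general, even with unlimited computation.

**Theorem 6.** *Let $\gamma=2$, $4\delta\le\lambda-\varepsilon$ and $0<\rho\le3\delta$. For all sufficiently large $n$ there are independent densities, with $p=1/2$, and a randomized $\rho$-harmless user whom every $(\lambda,\delta,2,T)$-private simulatable auditor denies with probability at least $\rho/(6\delta)$.*

**Proof.** Let $x_1$ have masses $\frac12$, $\frac12-2\delta$ and $2\delta$, spread uniformly on $[0,1]$, $[1,2]$ and $[5,6]$ respectively. Cut its range at 1. Let the other values be uniform on $[3,4]$, cut at $3.5$. Let $q$ ask for the maximum of all values.

With probability $2\delta$ the answer reveals $x_1$, so $\mathrm{risk}_\lambda(q)\ge2\delta$. Otherwise the two ratios of $x_1$ are

$$\frac1{1-2\delta}\qquad\text{and}\qquad\frac{1-4\delta}{1-2\delta},$$

both of which are permitted at level $\lambda-\varepsilon$. The other items share the same pair of ratios, and these tend to 1 in probability as $n$ grows. So $\mathrm{risk}_{\lambda-\varepsilon}(q)\le3\delta$ for large $n$.

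The user poses $q$ with probability $\rho/(3\delta)$ and otherwise asks nothing. This user is $\rho$-harmless. The first decision of a simulatable auditor is independent of the data, so privacy forces it to deny $q$ with probability at least $1/2$. ∎

## 6. DISCUSSION AND FUTURE WORK

Neither uniform data nor limited overlap is needed to audit max and min queries efficiently. For independent densities, the histories on which our sampler is slow are correspondingly unlikely, whatever strategy the attacker follows.

Our two auditors have different strengths. Algorithm 2 needs no smoothness and is nearly linear in $n$, but its time bound is an expectation and grows as $1/\delta$. Algorithm 3 has a worst-case bound that is polynomial in $\log(1/\delta)$, but the permanent computations make the degree large. It would be useful to obtain near-linear time and a logarithmic dependence on $\delta$ together.

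Two other questions remain. We do not know how far beyond finite mixtures the dependence between records can go. We also do not know whether the slack $\varepsilon$ can be made exponentially small in polynomial time.
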